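# A ONE-MATRIX PROOF OF THE REGRET BOUND FOR LOCALLY PRIVATE MULTI-AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the $\widetilde O((nd)^{5/4}H^{7/4}T^{3/4}/\sqrt\epsilon)$ regret bound of Trivedi and Hemachandra for their multi-agent locally differentially private (MA-LDP) algorithm. We collect all random errors in one symmetric matrix and control its norm with a Chernoff bound. The rest is deterministic. The proof uses no self-normalized inequality, random matrix theorem or stochastic approximation. Read literally, the original theorem is false. We prove it under the conventions used in its original proof and give counterexamples to the literal statement. For linear rewards, the same proof bounds the true regret of a modified private algorithm with no assumption on the agents' actions or reward estimates.

**Keywords** Local differential privacy · Multi-agent reinforcement learning · Linear mixture MDP · Noise mechanisms · Sub-linear regret

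## 1 Introduction

In multi-agent reinforcement learning (MARL), a team learns from its users' trajectories. Local differential privacy (LDP) requires each trajectory to be randomized before a server sees it. Trivedi and Hemachandra (n.d.), henceforth TH, do this by adding noise to the statistics of a ridge regression. Their main result is a regret bound for general noise, their equation (53). It gives their Theorem 2 for Gaussian noise, and they apply it to three further noise laws.

The proofs of such bounds known to us control four random quantities separately: the matrix noise, the vector noise, the regression residuals and a martingale of value differences. The residuals are handled by a self-normalized martingale inequality. We ask two questions. 1) Is one estimate enough? 2) Exactly which statements does it prove?

One estimate is enough. The matrix noise has to be bounded anyway, to ensure that the design matrix is positive definite. If we border that matrix with one extra row and column, the same bound covers the other three quantities. Our contributions are as follows.

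(a) We prove the general regret bound from this estimate (Section 4). The complete proof is in Appendices A–C, and the only concentration result it imports is Hoeffding's lemma.

(b) We deduce TH's Gaussian, uniform and bounded Laplace rates, with their noise levels and the bonuses from their proofs (Sections 5, 6).

(c) We identify what cannot be proved. The printed algorithm can have linear regret, its Laplace bonus is too small, and the privacy claims for bounded noise fail (Sections 6, 7.1).

(d) We give a variant that attains the advertised rate for the true regret, under either $(\epsilon,\delta)$-LDP or $(\epsilon,0)$-LDP, when the reward is linear in $O(nd)$ features (Section 7.2).

## 2 Decentralized MARL under LDP

### 2.1 The episodic model

There are $n$ agents and $K$ episodes of length $H$. Put $T=KH$ and $D=nd$. States $s$ and joint actions $a$ range over finite sets, and the initial states $s_{k,1}$ are arbitrary. Agent $i$ receives $r^i_h(s,a)\in[0,1]$, and the team reward $\bar r_h$ is the average over agents.

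We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $\mathbb P_hV(s,a)=\sum_{s'}\mathbb P_h(s'|s,a)V(s')$.

**Assumption 1 (as in TH).** For known features $\phi$ with values in $\mathbb R^D$, we have $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^\star\rangle$ with $\|\theta^\star_h\|\le\sqrt D$. Whenever $0\le V\le H$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $H$.

Before episode $k$, agent $i$ holds reward estimates $\hat r^i_{k,h}$ with values in $[0,1]$. TH obtain estimates by consensus. We allow any rule, with clipping if needed. Let $V^{\pi,i}_{k,h}$ and $V^{\star,i}_{k,h}$ be the value of a policy $\pi$ and the optimal value, for these rewards and the true transitions. If $\pi_k$ is played in episode $k$, set

$$R^i_K=\sum_{k=1}^K\big(V^{\star,i}_{k,1}-V^{\pi_k,i}_{k,1}\big)(s_{k,1}).$$

The true regret $R_K$ is the same sum for the reward $\bar r$. A change of rewards moves every value by at most the sum of the stagewise changes. Hence, for each $i$,

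$$R_K\le R^i_K+2\sum_{k,h}\|\hat r^i_{k,h}-\bar r_h\|_\infty. \tag{1}$$

### 2.2 Local privacy

**Definition 1.** The message $\mathcal M$ of an episode is $(\epsilon,\delta)$-LDP if, with the inputs to that episode held fixed,
$$\mathbb P(\mathcal M(X)\in U)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in U)+\delta$$
for all trajectories $X,X'$ and measurable sets $U$.

As in TH, this concerns the messages sent to the server. It does not cover consensus traffic between agents.

## 3 The MA-LDP algorithm

Fix deterministic nondecreasing sequences $\rho_k$ and $\beta_k$. In episode $k$, the following is done for each agent $i$, whose index we suppress.

1. The server holds the sums $\Lambda_{k,h}$ and $u_{k,h}$ of the agent's earlier stage-$h$ messages. It returns $\Sigma_{k,h}=\Lambda_{k,h}+2\rho_kI$ and $\hat\theta_{k,h}=\Sigma_{k,h}^{-1}u_{k,h}$.
2. Starting from $V_{k,H+1}=0$, the agent computes
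$$Q_{k,h}=\operatorname{clip}_{[0,H+1-h]}\Big(\hat r_{k,h}+\langle\hat\theta_{k,h},\phi_{V_{k,h+1}}\rangle+\beta_k\|\phi_{V_{k,h+1}}\|_{\Sigma_{k,h}^{-1}}\Big) \tag{2}$$
and $V_{k,h}=\max_aQ_{k,h}(\cdot,a)$. If $\Sigma_{k,h}$ is not positive definite, it uses $Q_{k,h}=\hat r_{k,h}$.
3. The team plays a deterministic Markov policy $\pi_k$, fixed at the start of the episode. Any rule for choosing it is allowed, including TH's max-min rule.
4. With $x_{k,h}=\phi_{V_{k,h+1}}(s_{k,h},a_{k,h})$ and $y_{k,h}=V_{k,h+1}(s_{k,h+1})$, the agent sends
$$x_{k,h}x_{k,h}^\top+W_{k,h}\quad\text{and}\quad x_{k,h}y_{k,h}+\xi_{k,h}.$$
Here $W_{k,h}$ is symmetric matrix noise and $\xi_{k,h}$ is vector noise.

We measure the departure from greedy play by
$$g^i_{k,h}=V^i_{k,h}(s_{k,h})-Q^i_{k,h}(s_{k,h},a_{k,h})\ge0,\qquad \mathrm{Gap}^i=\sum_{k,h}g^i_{k,h}.$$

**Conventions.** TH's statements and proofs differ in four places, and we follow the proofs.

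- *Shift.* Their theorems set $\eta=1$, which does not keep $\Sigma$ positive definite. Their Appendix C shifts by order $\sigma\sqrt{kD}$, up to logarithms, where $\sigma$ is the noise level. We do the same with a larger constant.
- *Bonus.* We use their equation (19). It gives a factor $H^{3/2}$ where their theorems print $(H-h+1)^{3/2}$.
- *Rewards.* Their Appendices B and E expand the optimal value and the policy value with the current reward estimate. The quantity they bound is therefore $\frac1n\sum_iR^i_K$.
- *Actions.* Step (ii) of their Appendix E treats the executed action as a maximizer of $Q^i_{k,h}$ over joint actions, so that $\mathrm{Gap}^i=0$. We keep this term in the bound.

The clipping in (2) enforces $0\le V\le H$, which their analysis also uses.

## 4 Preliminary results and the general regret bound

**Definition 2 (Noise scale).** Let $Z$ list the entries of $\xi_{k,h}$ and the entries of $W_{k,h}$ on or above the diagonal. The noise has *scale* $\sigma$ if, conditionally on everything drawn before $Z$, including the current transition,
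$$\mathbb E\,e^{\langle q,Z\rangle}\le e^{\sigma^2\|q\|^2}\qquad\text{whenever }\|q\|_\infty\le1/\sigma.$$

Any number larger than a scale is again a scale. Fix $\alpha\in(0,1)$ and put $L=\lceil(D+1)\log9+\log(2nT/\alpha)\rceil$. Throughout this section, Assumption 1 holds, the noise has scale $\sigma$, and

$$\sigma\ge H^2/\sqrt D,\qquad\rho_k\ge10\sigma\sqrt{kL},\qquad\beta_k\ge4\sqrt{D\rho_k}. \tag{3}$$

Fix an agent and let $\Delta_{k,h}=V_{k,h}-V^{\pi_k}_{k,h}$. Now fix a stage $h$ too, and drop that index where possible. The transition produces two centered errors,
$$e_k=y_k-\langle x_k,\theta^\star\rangle,\qquad m_k=\mathbb P_h\Delta_{k,h+1}(s_{k,h},a_{k,h})-\Delta_{k,h+1}(s_{k,h+1}).$$
With $G_k=\sum_{\tau<k}x_\tau x_\tau^\top$, define the symmetric matrices

$$M_k=\begin{pmatrix}W_k&\dfrac{\xi_k+e_kx_k}{\sqrt D}\\ *&\dfrac{m_k}{\sqrt D}\end{pmatrix},\qquad S_k=\sum_{\tau<k}M_\tau=\begin{pmatrix}\Lambda_k-G_k&\dfrac{u_k-G_k\theta^\star}{\sqrt D}\\ *&\dfrac{\sum_{\tau<k}m_\tau}{\sqrt D}\end{pmatrix}. \tag{4}$$

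The first lemma is the only probabilistic step.

**Lemma 1.** *With probability at least $1-\alpha$, we have $\|S_k\|\le\rho_k$ for all agents, all stages and all $L\le k\le K$.*

**Lemma 2.** *If $\|S_k\|\le\rho_k$, then $\Sigma_k\succeq G_k+\rho_kI$ and $\|\hat\theta_k-\theta^\star\|_{\Sigma_k}\le\beta_k$.*

**Theorem 1.** *With probability at least $1-\alpha$, every agent $i$ satisfies*
$$R^i_K\le4H\beta_K\sqrt{DK\log(1+K)}+\mathrm{Gap}^i.$$

These are proved in Appendices A, B and C. The upper blocks of (4) give optimism, and the corner bounds the error in the telescoping sum for the regret.

If $H=1$, then $Q=\hat r$ and $R^i_K=\mathrm{Gap}^i$, so assume $H\ge2$ from now on. Take $\rho_k=10\sigma\sqrt{kL}$ and TH's bonus (19),
$$\beta_k=cD^{3/4}\sigma^{1/2}k^{1/4}\log(DT/\alpha).$$
Since $L=O(D\log(DT/\alpha))$, this bonus satisfies (3) for a large absolute constant $c$. Theorem 1 then reads $R_K^i\le\mathcal R(\sigma)+\mathrm{Gap}^i$, where

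$$\mathcal R(\sigma)=4c\,D^{5/4}\sigma^{1/2}H^{1/4}T^{3/4}\log(DT/\alpha)\sqrt{\log(1+K)}. \tag{5}$$

Theorems 2–6 use this tuning and hold with probability at least $1-\alpha$, simultaneously for all agents.

## 5 Gaussian and Laplace mechanisms (unbounded noise)

Each regret bound in Sections 5 and 6 follows by inserting a scale into (5). The scales and the privacy statements are verified in Appendix D.

### 5.1 Gaussian noise

Let the noise entries be independent $\mathcal N(0,\sigma_G^2)$, with TH's value $\sigma_G=4H^3\sqrt{2\log(2.5H/\delta)}/\epsilon$ and $\delta\in(0,1)$.

**Proposition 1.** *Let $0<\epsilon<1$. The message is $(\epsilon,\delta)$-LDP if $n\le2H$. For larger $n$, it is so after multiplying $\sigma_G$ by $\sqrt{n/(2H)}$.*

**Theorem 2 (Main theorem).** *For every $n$ and every $0<\epsilon\le4H\sqrt{nd}$,*
$$R^i_K\le\widetilde O\Big(n^{5/4}d^{5/4}H^{7/4}T^{3/4}\log(ndT/\alpha)\,(\log(H/\delta))^{1/4}\sqrt{1/\epsilon}\Big)+\mathrm{Gap}^i.$$

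Averaging over $i$ gives TH's Theorem 2 under the conventions of Section 3.

TH state no upper limit on $\epsilon$, but one is needed. Their bound tends to zero as $\epsilon\to\infty$, although the first episode is played without data. Their own absorption of the residual term into (19) also requires $\sigma\gtrsim H^2/\sqrt D$, up to logarithms.

### 5.2 Laplace noise

Let the entries be independent Laplace variables with parameter $b$.

**Proposition 2.** *The message is $(\epsilon,0)$-LDP if $b\ge4nDH^3/\epsilon$.*

**Theorem 3.** *If $b\ge H^2/\sqrt D$, then $R^i_K\le\mathcal R(\sqrt2\,b)+\mathrm{Gap}^i$.*

TH use the smaller value $b=4H^3\sqrt D/\epsilon$, for which we do not prove privacy. For that value, Theorem 3 gives a factor $D^{3/2}$, as do their equations (19) and (53). The factor $D^{5/4}$ in their Theorem 4 comes from dropping $D^{1/4}$ between (19) and (21). Proposition 4(c) shows that the resulting bonus is too small.

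## 6 Uniform and bounded Laplace mechanisms

TH's privacy claims for these mechanisms, their Theorems 5 and 7, fail for a known reason (compare Geng and Viswanath, 2016).

**Proposition 3.** *Suppose two inputs give statistics that differ by $t>0$ in some coordinate. Adding independent uniform or bounded Laplace noise is not $(\epsilon,0)$-LDP for any finite $\epsilon$. Uniform noise on $[-B,B]$ requires $\delta\ge\min\{1,t/(2B)\}$.*

In particular, a width of order $\sqrt{\log(1/\delta)}$ is insufficient for small $\delta$. The regret rates of their Theorems 6 and 8 do hold.

**Theorem 4.** *For independent uniform entries on $[-B,B]$ with $B=4H^3\sqrt{\log(2H/\delta)}$,*
$$R^i_K\le\widetilde O\big(D^{5/4}H^{7/4}T^{3/4}\log(DT/\alpha)(\log(H/\delta))^{1/4}\big)+\mathrm{Gap}^i.$$

**Theorem 5.** *For independent Laplace entries conditioned on $[-B,B]$, with variance $\zeta\ge H^4/(64D)$,*
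$$R^i_K\le\widetilde O\big(D^{5/4}\zeta^{1/4}H^{1/4}T^{3/4}\log(DT/\alpha)\big)+\mathrm{Gap}^i.$$

| Mechanism | Scale | TH's regret rate, under Section 3 | TH's privacy claim |
|---|---|---|---|
| Gaussian | $\sigma_G$ | Proved | Proved for $n\le2H$, $\epsilon<1$ |
| Laplace | $\sqrt2\,b$ | Proved with an extra $D^{1/4}$ | Proved for larger $b$ |
| Uniform | $B$ | Proved | False |
| Bounded Laplace | $8\sqrt\zeta$ | Proved | False |

Table 1: The four mechanisms, for scales at least $H^2/\sqrt D$.

## 7 Comparison with the printed guarantees

### 7.1 Why the conventions are needed

**Proposition 4.**

*(a) With TH's max-min rule, there is an instance with $R_K\ge(K-1)/2$ for every noise law and tuning.*

*(b) With TH's reward update, there is an instance with $R_K\ge K/2$ even for greedy joint actions.*

*(c) With known rewards, greedy actions and a shift as in (3), TH's Laplace rate fails for their bonus (21). Their Gaussian rate fails for the bonus with factor $(H-h+1)^{3/2}$.*

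The examples are in Appendix E. By (a) and (b), neither $\mathrm{Gap}^i$ nor the last term of (1) can be omitted for the printed algorithm.

### 7.2 A single-report variant

Both terms disappear after a change to the algorithm.

**Assumption 2.** We have $\bar r_h=\langle\psi,w^\star_h\rangle$ for known features $\psi(s,a)\in\mathbb R^p$, with $\|\psi\|\le1$ and $\|w_h^\star\|\le\sqrt p$.

Keep one regression for the whole team, in dimension $D=nd+p$. Replace $\phi_V$ by $(\psi,\phi_V)$ and set $\hat r=0$ in step 2. At each stage, only one independently and uniformly chosen agent $j$ reports, with target
$$y_{k,h}=r^j_h(s_{k,h},a_{k,h})+V_{k,h+1}(s_{k,h+1}).$$
All agents now compute the same $Q$. Each plays its coordinate of the first maximizer in a fixed order.

**Theorem 6.** *Let Assumptions 1 and 2 hold and let $0<\epsilon<1$. For every $n$:*

*(a) With Gaussian noise of standard deviation $\sigma_G$, the variant is $(\epsilon,\delta)$-LDP and $R_K\le\mathcal R(\sigma_G)$.*

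*(b) With the sphere randomizer of Appendix F, it is $(\epsilon,0)$-LDP, its messages are bounded, and $R_K\le\mathcal R(11H^3/\epsilon)$.*

For $p=O(nd)$, these are the privacy levels and regret rates that TH advertise for Gaussian and Laplace noise, respectively.

## 8 Related Work

Optimism with value-targeted regression is due to Jia et al. (2020). Shariff and Sheffet (2018) introduced the shifted noisy design matrix for linear bandits, and they release the regression statistics as one augmented matrix. Zheng et al. (2020) treated the local model.

The closest results are the single-agent bounds of Liao et al. (2021) and Luyo et al. (2021). The latter give the most economical earlier analysis we know. It needs separate bounds for the matrix and vector noise, a self-normalized inequality (Abbasi-Yadkori et al., 2011) and a martingale bound for the values. They also observe that privacy noise dominates the regret, which is why our cruder treatment of the residuals costs nothing here.

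TH use the Bernstein-type self-normalized inequality of Zhou et al. (2021) and add a stochastic approximation argument. Zhou (2022) treats unknown linear rewards with the normalization of Assumption 2. The recent jointly private algorithm of Zhou (2026) is also analyzed through self-normalization.

Our net argument is standard (Vershynin, 2018). So are the optimism and determinant steps of Appendix C (Jia et al., 2020; Abbasi-Yadkori et al., 2011). The sphere randomizer is from Duchi et al. (2013), and its sub-Gaussianity is known (see Aliakbarpour et al., 2025). The simplification offered here is the use of (4) in place of all four concentration arguments.

## 9 Discussion

Under local privacy, the estimate that keeps the design matrix positive definite also controls every other random error in the regret analysis. The method needs enough noise. As $\sigma\to0$, it does not recover the non-private $\sqrt T$ rate, which self-normalized arguments do. We leave open whether consensus on rewards and independent choice of actions can be modified to give the same rate without a shared estimator.

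## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Aliakbarpour, M., Fallah, A., Roy, S., and Stevens, R. (2025). High-probability bounds for heterogeneous local differential privacy. arXiv:2510.11895.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013). Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9:211–407.

Geng, Q. and Viswanath, P. (2016). Optimal noise adding mechanisms for approximate differential privacy. *IEEE Transactions on Information Theory*, 62:952–969.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30.

Jia, Z., Yang, L., Szepesvári, C., and Wang, M. (2020). Model-based reinforcement learning with value-targeted regression. *L4DC*.

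Liao, C., He, J., and Gu, Q. (2021). Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133.

Luyo, P., Garcelon, E., Lazaric, A., and Pirotta, M. (2021). Differentially private exploration in reinforcement learning with linear representation. arXiv:2112.01585.

Shariff, R. and Sheffet, O. (2018). Differentially private contextual linear bandits. *NeurIPS*.

Trivedi, P. and Hemachandra, N. (n.d.). Local differential privacy preserving mechanisms for multi-agent reinforcement learning. Manuscript.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zheng, K., Cai, T., Huang, W., Li, Z., and Wang, L. (2020). Locally differentially private (contextual) bandits learning. *NeurIPS*.

Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

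Zhou, X. (2022). Differentially private reinforcement learning with linear function approximation. arXiv:2201.07052.

Zhou, X. (2026). A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

## A Proof of the matrix bound (Lemma 1)

Hoeffding's lemma (Hoeffding, 1963) says that a centered variable $X$ taking values in an interval of length $\ell$ satisfies $\mathbb Ee^{tX}\le e^{t^2\ell^2/8}$.

Fix an agent, a stage and a unit vector $v=(z,z_0)\in\mathbb R^D\times\mathbb R$. Then
$$v^\top M_kv=\Big(z^\top W_kz+\frac{2z_0\,z^\top\xi_k}{\sqrt D}\Big)+\frac{2z_0(z^\top x_k)\,e_k+z_0^2\,m_k}{\sqrt D}.$$

The first term is $\langle q,Z\rangle$, where $q$ has entries $z_j^2$, $2z_jz_l$ for $j<l$, and $2z_0z_j/\sqrt D$, with $1\le j,l\le D$. Thus $\|q\|_\infty\le1$ and $\|q\|^2\le2\|z\|^4+4z_0^2\|z\|^2\le2$.

Let $\mathcal F_k$ be the history up to and including $a_{k,h}$. It determines $x_k$, $V_{k,h+1}$ and $\Delta_{k,h+1}$, so the second term is centered given $\mathcal F_k$. Since $|2z_0z^\top x_k|\le H$, $0\le y_k\le H$ and $|\Delta_{k,h+1}|\le H$, that term ranges over an interval of length at most $(H^2+2H)/\sqrt D\le3\sigma$.

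Integrating first over the noise and then over the transition gives
$$\mathbb E\big[e^{t\,v^\top M_kv}\mid\mathcal F_k\big]\le e^{2\sigma^2t^2+9\sigma^2t^2/8}\le e^{4\sigma^2t^2},\qquad|t|\le1/\sigma.$$
By iteration, $\mathbb Ee^{t\,v^\top S_kv}\le e^{4k\sigma^2t^2}$. For $k\ge L$ we may take $t=\pm\sqrt{L/k}/\sigma$, and Markov's inequality yields
$$\mathbb P\big(|v^\top S_kv|>5\sigma\sqrt{kL}\big)\le2e^{-L}.$$

Let $\mathcal N$ be a maximal $\frac14$-separated subset of the unit sphere of $\mathbb R^{D+1}$. Comparing volumes gives $|\mathcal N|\le9^{D+1}$. Moving a unit vector to its nearest point of $\mathcal N$ changes $v^\top S_kv$ by at most $\|S_k\|/2$. Therefore $\|S_k\|\le2\max_{v\in\mathcal N}|v^\top S_kv|$. A union bound over $\mathcal N$, agents, stages and episodes bounds the failure probability by $2\cdot9^{D+1}nTe^{-L}\le\alpha$. ∎

## B Proof of the confidence bound (Lemma 2)

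The blocks of (4) satisfy $\|\Lambda_k-G_k\|\le\rho_k$ and $\|u_k-G_k\theta^\star\|\le\sqrt D\rho_k$. The first inequality gives $\rho_kI\preceq\Sigma_k-G_k\preceq3\rho_kI$. Hence the vector
$$\Sigma_k(\hat\theta_k-\theta^\star)=(u_k-G_k\theta^\star)-(\Sigma_k-G_k)\theta^\star$$
has norm at most $4\sqrt D\rho_k$. Since $\Sigma_k\succeq\rho_kI$, we get $\|\hat\theta_k-\theta^\star\|_{\Sigma_k}\le4\sqrt{D\rho_k}\le\beta_k$. ∎

## C Proof of the regret bound (Theorem 1)

Put $\Phi=H\beta_K\sqrt{DK\log(1+K)}$ and $\nu=\sqrt D\rho_K$. By (3), $\Phi\ge3H\sqrt{K\nu}$ and $\nu\ge\sqrt{KL}$. If $\nu\ge K$, then $R_K^i\le HK\le\Phi$. So assume $\nu<K$, which gives $L\le\nu$ and $3H\nu\le\Phi$. Work on the event of Lemma 1, fix an agent, and let $L\le k<K$.

**Optimism.** By Lemma 2 and Cauchy–Schwarz,
$$0\le Q_{k,h}-\big(\hat r_{k,h}+\mathbb P_hV_{k,h+1}\big)\le2\beta_k\|\phi_{V_{k,h+1}}\|_{\Sigma_{k,h}^{-1}}. \tag{6}$$
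Indeed, this holds before clipping, and clipping preserves it because the subtracted quantity lies in $[0,H+1-h]$. The left inequality and backward induction give $V_{k,h}\ge V^\star_{k,h}$. So the regret of episode $k$ is at most $\Delta_{k,1}(s_{k,1})$.

**Telescoping.** The right inequality and the Bellman equation for $\pi_k$ give
$$\Delta_{k,h}(s_{k,h})\le g_{k,h}+2\beta_K\|x_{k,h}\|_{\Sigma_{k,h}^{-1}}+m_{k,h}+\Delta_{k,h+1}(s_{k,h+1}).$$
For each $h$, the corners of $S_K$ and $S_L$ show that $\sum_{L\le k<K}m_{k,h}\le2\nu$. The other $L$ episodes cost at most $HL\le H\nu$. Summing,
$$R^i_K\le\mathrm{Gap}^i+3H\nu+2\beta_K\sum_{h=1}^H\sum_{L\le k<K}\|x_{k,h}\|_{\Sigma_{k,h}^{-1}}. \tag{7}$$

**Summing the bonuses.** Fix $h$. Let $A_k=H^2I+G_k$ and $\omega_k=x_k^\top A_k^{-1}x_k\le1$. For $k\ge L$ we have $\rho_k\ge10\sigma L\ge H^2$, so $\Sigma_k\succeq A_k$. Since $\det A_{k+1}=(1+\omega_k)\det A_k$ and $A_K\preceq KH^2I$,
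$$\sum_{k<K}\omega_k\le2\sum_{k<K}\log(1+\omega_k)=2\log\frac{\det A_K}{\det A_1}\le2D\log K.$$
By Cauchy–Schwarz, each inner sum in (7) is at most $\sqrt{2DK\log K}$. Thus $R^i_K\le\mathrm{Gap}^i+(1+2\sqrt2)\Phi\le\mathrm{Gap}^i+4\Phi$. ∎

## D Proofs for the four noise mechanisms

### D.1 Regret (Theorems 2–5)

For independent entries, it suffices to check that one entry $X$ satisfies $\mathbb Ee^{tX}\le e^{\sigma^2t^2}$ for $|t|\le1/\sigma$.

- *Gaussian.* $\mathbb Ee^{tX}=e^{\sigma_G^2t^2/2}$, so $\sigma_G$ is a scale.
- *Laplace.* $\mathbb Ee^{tX}=(1-b^2t^2)^{-1}\le e^{2b^2t^2}$ for $b^2t^2\le\frac12$, so $\sqrt2\,b$ is a scale.
- *Uniform.* By Hoeffding's lemma, $B$ is a scale.
- *Bounded Laplace.* Put $\ell=\min\{b,B\}$. Conditioning on $|X|\le B$ decreases $\mathbb E\cosh(tX)$, so the two preceding arguments show that $\sqrt2\,\ell$ is a scale. The density is at most $1/(2b(1-e^{-B/b}))\le1/\ell$. Hence $\mathbb P(|X|>\ell/4)\ge\frac12$ and $\zeta\ge\ell^2/32$. So $8\sqrt\zeta$ is a scale.

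Under the stated hypotheses, each scale is at least $H^2/\sqrt D$. Substitute it into (5). ∎

### D.2 Privacy (Propositions 1–3)

Let $f$ list $xy$ and the upper triangle of $xx^\top$ for one agent and one stage. Then $\|f\|\le\sqrt2H^2$ and $\|f\|_1\le H\|x\|_1+\|x\|_1^2\le2DH^2$. A message contains $nH$ such vectors. Its Euclidean sensitivity is therefore at most $\sqrt{8nH^5}=4H^3\sqrt{n/(2H)}$, and its $\ell_1$ sensitivity is at most $4nDH^3$.

For $0<\epsilon<1$, Gaussian noise is $(\epsilon,\delta)$-private if its standard deviation exceeds $\sqrt{2\log(1.25/\delta)}/\epsilon$ times the Euclidean sensitivity (Dwork and Roth, 2014, Theorem A.1). This proves Proposition 1.

For Laplace noise, the logarithm of the density ratio is at most the $\ell_1$ sensitivity divided by $b$. This proves Proposition 2.

For Proposition 3, let the two coordinate values be $f_0$ and $f_0+t$. The released coordinate exceeds $f_0+B$ with probability zero under the first input and with positive probability under the second. For uniform noise, the latter probability is $\min\{1,t/(2B)\}$. ∎

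## E Counterexamples (Proposition 4)

In (a) and (b) there is one state, and the reward is the same for all agents and stages. TH's estimate is $\langle\psi,w\rangle$, where $w$ starts at $0$ and takes a gradient step at the visited pair. Use step size $1/k$. At stage $H$ we have $\phi_V=0$, so $Q$ equals this estimate. Earlier stages contribute nonnegative regret.

**(a)** Take two agents with actions in $\{0,1\}$, and let
$$r(0,0)=1,\qquad r(0,1)=\tfrac14,\qquad r(1,0)=r(1,1)=\tfrac12.$$
Use the single feature $\psi=r$. The update $w\leftarrow w+(1-w)\psi^2/k$ keeps $w\in(0,1]$ from the second episode on. Agent 1 compares the worst cases $w/4$ and $w/2$ and plays $1$. The team loses $\frac12$ each time.

**(b)** Take two joint actions with rewards $\frac12$ and $1$ and indicator features, and break ties toward the first. The first estimate stays nonnegative and the second stays zero. The better action is never played at stage $H$.

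**(c)** Take $n=1$, $H=2$, $\epsilon=\frac12$, $\alpha=\frac14$ and $K=D^6$. Absorbing states $s_+$ and $s_-$ pay $1$ and $0$. At a third state $s_0$, action 1 pays $\frac12$ and leads to $s_-$, while action 2 pays $0$ and leads to $s_+$. Let $\phi(s'|s,a)=\mathbb P(s'|s,a)\mathbf e_1/\sqrt D$ and $\theta^\star=\sqrt D\mathbf e_1$. Episodes $k<L$ start at $s_-$, and the rest start at $s_0$.

The proof of Lemma 1 also applies to the matrices $\left(\begin{smallmatrix}W_k&\xi_k\\ \xi_k^\top&0\end{smallmatrix}\right)$. So, with probability at least $\frac34$, both accumulated noises have norm at most $\rho_k$ for all $L\le k\le K$. Until action 2 is played at $s_0$, all stage-one regressors vanish. Then $\Sigma_k\succeq\rho_kI$ and $\|\hat\theta_k\|\le1$, which gives
$$Q_{k,1}(s_0,1)=\tfrac12,\qquad Q_{k,1}(s_0,2)\le\frac{1+\beta_k/\sqrt{\rho_k}}{\sqrt D}. \tag{8}$$

TH's Laplace parameter gives $\rho_k\ge D\sqrt k$, and their bonus (21) is $O(D^{3/4}k^{1/4}\log D)$. The last expression in (8) is thus $O(D^{-1/4}\log D)$. For large $D$, action 2 is never played at $s_0$, and $R_K\ge(K-L)/2\sim D^6/2$. The claimed bound is $\widetilde O(D^{23/4})$.

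For the Gaussian claim, let $H$ grow and put a chain of $H-2$ zero-reward states before $s_0$. Start episodes $k\ge L$ at the head of the chain. Take $D=16$, $K=H^{11}$ and fixed $\delta$. At stage $H-1$, the printed bonus satisfies $\beta_{k,H-1}/\sqrt{\rho_k}=O(H^{-3/2}\log H)$. The bound in (8) becomes $\frac14+o(1)$, so $R_K\ge(K-L)/2\sim H^{11}/2$. The claimed bound is $\widetilde O(H^{43/4})$. ∎

## F Proof for the single-report variant (Theorem 6)

The new parameter $\vartheta_h=(w_h^\star,\theta^\star_h)$ has norm at most $\sqrt D$, and
$$\langle(\psi,\phi_V),\vartheta_h\rangle=\bar r_h+\mathbb P_hV.$$
Since $0\le V_{k,h+1}\le H-1$, scaling in Assumption 1 gives $\|x_k\|^2\le1+(H-1)^2\le H^2$. Also $0\le y_k\le H$. Averaging over the reporter and the transition gives $\mathbb E[y_k\mid\mathcal F_k]=\langle x_k,\vartheta_h\rangle$.

These are the only properties of the regression used in Appendices A and B. Hence (6) holds with $\bar r$ in place of $\hat r$ and $(\psi,\phi_V)$ in place of $\phi_V$. With policy values computed from $\bar r$, Appendix C bounds the true regret. The gap term is zero, so $R_K\le\mathcal R(\sigma)$.

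**(a)** The message contains only $H$ statistics, so Appendix D.2 applies with $n=1$.

**(b)** Let $f\in\mathbb R^J$ be the statistic of one stage, so that $\|f\|\le F:=\sqrt2H^2$. Let $U$ be uniform on the sphere of radius $\sqrt J$, and put
$$\gamma=\frac{\epsilon}{3H},\qquad\mu=\mathbb E|U_1|,\qquad\lambda=\frac F{\gamma\mu}.$$
Draw $U'$ with density $u\mapsto1+\gamma(\|f\|/F)\operatorname{sgn}\langle u,f\rangle$ relative to the law of $U$. Release the bounded vector $Y=\lambda U'$.

Any two such densities have ratio at most $(1+\gamma)/(1-\gamma)\le e^{3\gamma}$. Multiplying over the $H$ stages proves $(\epsilon,0)$-LDP.

It remains to find a scale for $Z=Y-f$. Rotational symmetry gives $\mathbb EY=f$. A standard Gaussian vector has the form $\chi U$, with $\chi$ independent of $U$ and $\mathbb E\chi^2=1$. By Jensen's inequality, the even moments of $\langle q,U\rangle$ are therefore at most the Gaussian ones. In particular $\mathbb EU_1^4\le3$, and Hölder's inequality with $\mathbb EU_1^2=1$ gives $\mu\ge1/\sqrt3$.

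For an independent copy $Y'$ of $Y$, Jensen's inequality and convexity give
$$\mathbb Ee^{\langle q,Z\rangle}\le\mathbb E\cosh\langle q,Y-Y'\rangle\le\mathbb E\cosh\langle2q,Y\rangle=\mathbb E\cosh\langle2\lambda q,U\rangle\le e^{2\lambda^2\|q\|^2}.$$
The equality holds because the density differs from $1$ by an odd function. Since $\sqrt2\lambda\le6\sqrt3H^3/\epsilon$, the noise has scale $11H^3/\epsilon$. ∎
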